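# An elementary convergence proof for the first-order proximal update of Davis and Hager

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the global convergence theorem of Davis and Hager for the proximal iteration underlying their LP Dual Active Set Algorithm. The hypotheses are theirs: on a product of closed convex sets in finite dimensions, the Lagrangian is continuously differentiable, convex in the primal variable, uniformly strongly concave in the multiplier, and has a saddle point. Every conclusion, including the descent estimate with its original constants, follows from one two-sided inequality, which is proved by completing a square. The proof does not use a minimax theorem, differentiability of the dual function, or the convergence theorem for the proximal point method.

**Keywords** Proximal update · Saddle point · Concave–convex Lagrangian · Dual active set algorithm · Global convergence

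**Mathematics Subject Classification (2020)** 90C25 · 90C47 · 65K05

## 1 Introduction

We give an elementary proof of the global convergence theorem in [2, Theorem 1]. That theorem concerns the outer iteration of a method for linear programming, but it is formulated for general Lagrangians that are strongly concave in the multiplier, and we keep this generality.

Let $\Lambda\subset\mathbb R^m$ and $X\subset\mathbb R^n$ be nonempty closed convex sets, and let $\mathcal L:\Lambda\times X\to\mathbb R$. The problem to be solved is

$$\sup_{\lambda\in\Lambda}\ \inf_{x\in X}\ \mathcal L(\lambda,x). \tag{1}$$

Its primal objective, and its regularized dual function with parameter $\epsilon>0$ and center $y\in\mathbb R^n$, are

$$\Phi(x)=\sup_{\lambda\in\Lambda}\mathcal L(\lambda,x),\qquad 
\mathcal L_\epsilon(\lambda;y)=\min_{x\in X}\Big\{\mathcal L(\lambda,x)+\frac\epsilon2\|x-y\|^2\Big\}.$$

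From an arbitrary $y_1\in\mathbb R^n$, the first-order proximal update generates

$$\lambda_k=\arg\max_{\lambda\in\Lambda}\ \mathcal L_\epsilon(\lambda;y_k), \tag{2}$$

$$y_{k+1}=\arg\min_{x\in X}\Big\{\mathcal L(\lambda_k,x)+\frac\epsilon2\|x-y_k\|^2\Big\}. \tag{3}$$

The analysis of Davis and Hager rests on three outside results. A theorem of Clarke [1] gives the gradient of $\mathcal L_\epsilon(\cdot\,;y)$, from which they derive a descent estimate. A minimax theorem from Ekeland and Temam [3] identifies (2), (3) with the proximal point method for $\Phi$. The convergence theory of Martinet [7] and Rockafellar [9] then gives a limit for the $y_k$. Convergence of the multipliers takes a further argument, based on strong monotonicity of $-\nabla_\lambda\mathcal L(\cdot,x)$.

Short analyses of related iterations are known. Güler [4] treats proximal minimization by telescoping squared distances, and [10, Lemma 1] treats the proximal point method for bilinearly coupled problems that are both strongly convex and strongly concave. For minimax problems, the usual starting point is that each regularized subproblem has a saddle point. In [9], and in Kohsaka's recent extension to Hadamard spaces [5], both variables are regularized and the next iterate is that saddle point. Its existence comes from maximal monotonicity or from a minimax theorem. Kolmogorov and Pock [6] regularize only one variable, as in (2), (3). They assume bilinear coupling and invoke strong duality for the subproblem.

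In (2), (3), however, the pair $(\lambda_k,y_{k+1})$ is defined by two successive optimizations, and its saddle property has to be proved. We obtain this property, together with quadratic growth in both variables, from a single computation. One substitution in the resulting inequality gives descent, and a second leads to the convergence of both sequences. The three outside results and the separate argument for the multipliers are then unnecessary.

The ingredients are classical, and the contribution is the short proof assembled from them. Moving the dual maximizer along a segment is a device from the proof of the minimax theorem in [3, Chap. VI]. There one follows the corresponding primal minimizers, extracts a convergent subsequence, and identifies its limit. We replace those steps by completing a square, the same estimate that lies behind the smoothing effect of a strongly convex regularizer (see [8]). The last part of our proof is the standard Fejér monotonicity argument for proximal methods [4,7,9].

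Section 2 contains the theorem and its complete proof. Section 3, which is not needed for that proof, treats a parameter $\epsilon$ that changes from one iteration to the next.

### 1.1 Notation

The norm $\|\cdot\|$ is Euclidean. Partial gradients $\nabla_\lambda$ and $\nabla_x$ are written as rows, so that $g(x-p)$ is a scalar when $g$ is a gradient. Minimizers of $\Phi$ are always taken over $X$.

## 2 The first-order proximal update

Following [2], we call $\mathcal L$ *uniformly strongly concave* in $\lambda$, with modulus $\delta>0$, if

$$\mathcal L(\lambda,x)\le \mathcal L(\mu,x)+\nabla_\lambda\mathcal L(\mu,x)(\lambda-\mu)-\frac\delta2\|\lambda-\mu\|^2
\quad\text{for all }\lambda,\mu\in\Lambda,\ x\in X. \tag{4}$$

If $\mathcal L$ is continuously differentiable, convex in $x$, and satisfies (4), then the iterates exist. The function minimized in the definition of $\mathcal L_\epsilon$ is continuous and strongly convex, so it has a unique minimizer. The function $\mathcal L_\epsilon(\cdot\,;y)$ is upper semicontinuous, being an infimum of continuous functions. For any fixed $x\in X$, it is bounded above by $\mathcal L(\cdot,x)+\frac\epsilon2\|x-y\|^2$, which tends to $-\infty$ as $\|\lambda\|\to\infty$ by (4). Hence its maximum is attained.

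### 2.1 Global convergence

A saddle point of $\mathcal L$ is a pair $(\lambda^*,x^*)\in\Lambda\times X$ such that, with $v=\mathcal L(\lambda^*,x^*)$,

$$\mathcal L(\lambda,x^*)\le v\le\mathcal L(\lambda^*,x)\quad\text{for all }\lambda\in\Lambda,\ x\in X. \tag{5}$$

**Theorem 1** (Davis and Hager [2]) *Let $\mathcal L$ be continuously differentiable and convex in $x$, let (4) hold with $\delta>0$, and let $(\lambda^*,x^*)$ be a saddle point. Then, for every $\epsilon>0$ and $y_1\in\mathbb R^n$, the iterates (2), (3) satisfy*

$$\mathcal L_\epsilon(\lambda_{k+1};y_{k+1})\le\mathcal L_\epsilon(\lambda_k;y_k)-\frac\delta2\|\lambda_{k+1}-\lambda_k\|^2-\frac\epsilon2\|y_{k+1}-y_k\|^2 \tag{6}$$

*for all $k$. The sequence $\lambda_k$ converges to $\lambda^*$, which is the unique maximizer in (1). The sequence $y_k$ converges to a minimizer $y^*$ of $\Phi$, and $(\lambda^*,y^*)$ is a saddle point of $\mathcal L$.*

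*Proof* **A two-sided inequality.** Fix $k$ and write

$$F(\lambda,x)=\mathcal L(\lambda,x)+\frac\epsilon2\|x-y_k\|^2,\qquad p=y_{k+1},\qquad \omega_k=\mathcal L_\epsilon(\lambda_k;y_k)=F(\lambda_k,p).$$

We claim that for all $\lambda\in\Lambda$ and $x\in X$,

$$F(\lambda,p)+\frac\delta2\|\lambda-\lambda_k\|^2\ \le\ \omega_k\ \le\ F(\lambda_k,x)-\frac\epsilon2\|x-p\|^2. \tag{7}$$

Since $\mathcal L(\lambda,\cdot)$ is convex,

$$F(\lambda,x)\ge F(\lambda,p)+\nabla_xF(\lambda,p)(x-p)+\frac\epsilon2\|x-p\|^2. \tag{8}$$

When $\lambda=\lambda_k$, the linear term is nonnegative, because $p$ minimizes $F(\lambda_k,\cdot)$ over the convex set $X$. This gives the right half of (7).

For the left half, fix $\lambda\in\Lambda$ and $t\in(0,1)$, and set

$$\mu=(1-t)\lambda_k+t\lambda,\qquad g=\nabla_xF(\lambda,p),\qquad r=\frac\delta2\|\lambda-\lambda_k\|^2.$$

Average (4) for the pairs $(\lambda_k,\mu)$ and $(\lambda,\mu)$ with weights $1-t$ and $t$, so that the gradient terms cancel. Then apply the right half of (7) and (8). For every $x\in X$, this gives

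$$\begin{aligned}
F(\mu,x)&\ge(1-t)F(\lambda_k,x)+tF(\lambda,x)+t(1-t)r\\
&\ge(1-t)\omega_k+tF(\lambda,p)+t(1-t)r+\Big[t\,g(x-p)+\frac\epsilon2\|x-p\|^2\Big].
\end{aligned}$$

Completing the square shows that the bracket is at least $-t^2\|g\|^2/(2\epsilon)$. On the other hand, $\min_{x\in X}F(\mu,x)\le\omega_k$ by (2). Subtracting $(1-t)\omega_k$ and dividing by $t$, we obtain

$$\omega_k\ge F(\lambda,p)+(1-t)r-\frac{t\|g\|^2}{2\epsilon}.$$

Letting $t\downarrow0$ proves (7).

**Descent.** Choose $x=y_{k+1}$ in the minimum defining $\omega_{k+1}$, and then $\lambda=\lambda_{k+1}$ in the left half of (7):

$$\omega_{k+1}\le\mathcal L(\lambda_{k+1},y_{k+1})\le\omega_k-\frac\delta2\|\lambda_{k+1}-\lambda_k\|^2-\frac\epsilon2\|y_{k+1}-y_k\|^2.$$

This is (6).

**Convergence.** By (5), the minimum of $\Phi$ equals $v$ and is attained at $x^*$. Let $z$ be any minimizer of $\Phi$, so that $\mathcal L(\lambda_k,z)\le v$. Since $\mathcal L\le F$, taking $x=z$ in (7) gives, for all $\lambda\in\Lambda$,

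$$\mathcal L(\lambda,y_{k+1})+\frac\delta2\|\lambda-\lambda_k\|^2\ \le\ \omega_k\ \le\ v+\frac\epsilon2\big(\|y_k-z\|^2-\|y_{k+1}-z\|^2\big). \tag{9}$$

At $\lambda=\lambda^*$, the first term is at least $v$ by (5), so

$$0\le\frac\delta2\|\lambda_k-\lambda^*\|^2\le\omega_k-v\le\frac\epsilon2\big(\|y_k-z\|^2-\|y_{k+1}-z\|^2\big). \tag{10}$$

Thus $\|y_k-z\|$ is nonincreasing and has a limit. The right side of (10) therefore tends to zero, which shows that $\lambda_k\to\lambda^*$ and $\omega_k\to v$.

The bounded sequence $y_{k+1}$ has a subsequence converging to some $y^*\in X$. Along this subsequence, the left half of (9) yields

$$\mathcal L(\lambda,y^*)+\frac\delta2\|\lambda-\lambda^*\|^2\le v\quad\text{for all }\lambda\in\Lambda. \tag{11}$$

Hence $y^*$ minimizes $\Phi$, and we may take $z=y^*$. The nonincreasing sequence $\|y_k-y^*\|$ has a subsequence tending to zero, so $y_k\to y^*$.

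By (11) and (5), $\mathcal L(\lambda,y^*)\le v\le\mathcal L(\lambda^*,x)$ for all $\lambda\in\Lambda$ and $x\in X$. Thus $\mathcal L(\lambda^*,y^*)=v$ and $(\lambda^*,y^*)$ is a saddle point. Finally, $\inf_{x\in X}\mathcal L(\lambda,x)$ equals $v$ at $\lambda^*$ by (5), and is less than $v$ at every other $\lambda$ by (11). So $\lambda^*$ is the unique maximizer in (1). □

*Remark 1* The proof applies to any maximizer $\lambda_k$ in (2). Since $\mathcal L_\epsilon(\lambda;y_k)\le F(\lambda,p)$, the left half of (7) also shows that this maximizer is unique.

*Remark 2* Positivity of $\delta$ was used only for the existence, uniqueness and convergence of multipliers. Suppose that the other hypotheses hold with $\delta=0$, as they do for a linear program with an optimal solution, and that each maximum in (2) is attained. For any choice of maximizers, the same proof gives (6) with $\delta=0$, and convergence of $y_k$ to a minimizer $y^*$ of $\Phi$ for which $(\lambda^*,y^*)$ is a saddle point.

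## 3 Variable proximal parameters

Davis and Hager observe in [2, Remark 1] that $\epsilon$ may vary with $k$, and in their computations it decreases. For a bounded positive sequence $\epsilon_k$, the proof above applies unchanged. Unbounded sequences require a restriction. The following corollary uses the summation argument of Güler [4].

**Corollary 1** *Under the hypotheses of Theorem 1, suppose that iteration $k$ uses the parameter $\epsilon_k>0$. Put $\omega_k=\mathcal L_{\epsilon_k}(\lambda_k;y_k)$ and $s_k=\sum_{j=1}^k1/\epsilon_j$. Then*

$$\omega_{k+1}\le\omega_k-\frac\delta2\|\lambda_{k+1}-\lambda_k\|^2-\frac{\epsilon_k}2\|y_{k+1}-y_k\|^2, \tag{12}$$

$$\max\Big\{\Phi(y_{k+1})-v,\ \frac\delta2\|\lambda_k-\lambda^*\|^2\Big\}\le\omega_k-v\le\frac{\|y_1-x^*\|^2}{2s_k}. \tag{13}$$

*If $s_k\to\infty$, then all the convergence conclusions of Theorem 1 hold.*

*Proof* Inequalities (7), (9) and (10) concern a single iteration, so they hold with $\epsilon_k$ in place of $\epsilon$. The bound $\omega_{k+1}\le\mathcal L(\lambda_{k+1},y_{k+1})$ holds for any value of $\epsilon_{k+1}$, and (12) follows as before.

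The first inequality in (13) comes from (9) and (10). For the second, divide (10) at iteration $j$, with $z=x^*$, by $\epsilon_j$ and sum. Since $\omega_j$ is nonincreasing,

$$s_k(\omega_k-v)\le\sum_{j=1}^k\frac{\omega_j-v}{\epsilon_j}\le\frac12\|y_1-x^*\|^2.$$

If $s_k\to\infty$, then (13) gives $\lambda_k\to\lambda^*$ and $\omega_k\to v$. By (10), $\|y_k-z\|$ is still nonincreasing for every minimizer $z$ of $\Phi$. The last two paragraphs of the proof of Theorem 1 now apply. □

*Remark 3* The condition $s_k\to\infty$ cannot be omitted. Take $\Lambda=\mathbb R$, $X=[0,\infty)$ and $\mathcal L(\lambda,x)=x-\lambda^2/2$. Then $(0,0)$ is a saddle point, $\Phi(x)=x$, and $y_{k+1}=\max\{0,\,y_k-1/\epsilon_k\}$. If $s_k\to s<\infty$ and $y_1>s$, then $y_k\to y_1-s>0$, which does not minimize $\Phi$.

## References

1. Clarke, F.H.: Generalized gradients and applications. Trans. Am. Math. Soc. **205**, 247–262 (1975)
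2. Davis, T.A., Hager, W.W.: A sparse proximal implementation of the LP dual active set algorithm. Math. Program., Ser. A **112**, 275–301 (2008)
3. Ekeland, I., Temam, R.: Convex Analysis and Variational Problems. North-Holland, Amsterdam (1976)
4. Güler, O.: On the convergence of the proximal point algorithm for convex minimization. SIAM J. Control Optim. **29**, 403–419 (1991)
5. Kohsaka, F.: Sion's minimax theorem and the proximal point algorithm in Hadamard spaces. arXiv:2605.00728 (2026)
6. Kolmogorov, V., Pock, T.: One-sided Frank-Wolfe algorithms for saddle problems. arXiv:2101.12617 (2021)
7. Martinet, B.: Régularisation d'inéquations variationnelles par approximations successives. Rev. Française Inform. Rech. Opér. **4**, 154–158 (1970)
8. Nesterov, Yu.: Smooth minimization of non-smooth functions. Math. Program. **103**, 127–152 (2005)
9. Rockafellar, R.T.: Monotone operators and the proximal point algorithm. SIAM J. Control Optim. **14**, 877–898 (1976)
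10. Thekumparampil, K.K., He, N., Oh, S.: Lifted primal-dual method for bilinearly coupled smooth minimax optimization. arXiv:2201.07427 (2022)
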